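# Sparse Coordinates for Long N-grams: A Tight Trade-off Between Sparsity and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram matrix of a corpus of $n$ letters can multiply a vector in $O(n)$ time, although it may have $\Theta(n^2)$ nonzero entries. We ask whether it is a sparse matrix written in the wrong coordinates. We show that a rotation of feature space always leaves $O(n\log n)$ nonzeros, and that this is optimal even over two letters. More generally, for an alphabet of size $\sigma$ and changes of variables with condition number at most $\kappa$, the worst-case number of nonzeros is

$$\Theta\left(n+n\,\frac{\log n\cdot\log\min(\sigma,2\kappa)}{\log^2(2\kappa)}\right).$$

Linear size therefore costs $\kappa=n^{\Theta(1)}$ for unrestricted vocabularies, but only $\kappa=2^{\Theta(\sqrt{\log n})}$ for DNA. The lower bound is unconditional.

## 1 Introduction

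A bag-of-words matrix has at most one nonzero per word of the corpus, and much of large-scale learning is built around this fact. Stochastic gradient methods, coordinate descent and sketching all charge for the nonzeros they touch. Long N-grams appear to forfeit this advantage. Paskov, Mitchell and Hastie (2015) exhibit corpora of length $n$ whose N-gram matrix has $\Theta(n^2)$ nonzeros, and corpora for which $\Theta(n\sqrt n)$ remain after the columns on each suffix tree edge are merged.

They nevertheless multiply these matrices by vectors in $O(n)$ time. Their algorithm changes variables, by summing weights down the suffix tree, and then applies a matrix $\Phi$ with at most $n$ nonzeros. One cannot simply hand $\Phi$ to a sparse solver, because the change of variables distorts the regularizer by a factor that can be polynomial in $n$.

This paper asks how sparse an N-gram matrix can become under a *well-conditioned* change of variables. We determine the answer up to a constant factor for every condition number and alphabet size. In particular, the $\sqrt n$ gap between sparse multiplication and the suffix tree algorithm shrinks to $\log n$ in the best orthonormal basis, and no further.

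Section 2 constructs sparse representations from the suffix tree. Section 3 improves them for small alphabets, and section 4 proves the matching lower bound. Section 5 gives consequences for learning.

### 1.1 Related Work

Suffix trees are used to evaluate string kernels in (Vishwanathan and Smola, 2004) and to merge redundant features in (Zhang and Lee, 2006). Feature hashing (Weinberger et al., 2009) gives short explicit vectors, but incurs additive error in their inner products. We know of no earlier bounds on the sparsity of N-gram features over all choices of coordinates.

For covariance matrices of trees, (Gorman and Lladser, 2022) obtain sparsity from Haar-like wavelets, with a guarantee that depends on the balance of the tree. The time coordinate in section 2.2 is their *trace branch length*, put to a different use. Our rotation is nested dissection (George, 1973), and the underlying factorization of an inverse Laplacian is known; see (Liao et al., 2025). Section 2.1 is therefore new only in its application. The main contributions are the trade-off and its optimality.

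Section 2.2 adapts the multilevel hat functions of (Bramble et al., 1990) to arbitrary trees. Section 3 uses the synchronizing sets of (Kempa and Kociumaka, 2019). Section 4 uses almost-orthogonality estimates of the kind familiar from hyperbolic cross approximation (Temlyakov, 1986). A scale-by-scale split of a factor into sparse and diffuse parts also appears in the lower bound of (Lin et al., 2026) for the prefix-sum matrix.

### 1.2 Changes of Variables in Machine Learning

For $\kappa\ge1$, call a real matrix $Z$ a *$\kappa$-representation* of $X$ if

$$XX^T\preceq ZZ^T\preceq\kappa^2XX^T. \tag{1}$$

The number of columns of $Z$ is unrestricted. Condition (1) holds when $Z=XA$ with $I\preceq AA^T\preceq\kappa^2I$. Conversely, every $\kappa$-representation has this form up to zero columns: take $A=[X^+Z,\ I-X^+X]$.

Under (1), $X$ and $Z$ produce the same prediction vectors, and the least weight norms needed for a given prediction differ by a factor of at most $\kappa$. When $\kappa=1$, the problem

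$$\underset{w}{\text{minimize}}\ \ \mathcal L(Xw)+\lambda\|w\|_2^2 \tag{2}$$

is equivalent to the same problem for $Z$, whatever the loss $\mathcal L$.

Let $\mathrm{sp}(n,\sigma,\kappa)$ be the least $m$ such that, for every corpus of at most $n$ letters over an alphabet of size $\sigma$, the matrix of all N-grams has a $\kappa$-representation with at most $m$ nonzeros.

**Theorem 1.** *Uniformly for $n\ge2$, $\sigma\ge2$ and $\kappa\ge1$,*

$$\mathrm{sp}(n,\sigma,\kappa)=\Theta\left(n+n\,\frac{\log n\cdot\log\min(\sigma,2\kappa)}{\log^2(2\kappa)}\right).$$

### 1.3 Background and Notation

A corpus is a list of nonempty documents $D_1,\dots,D_N$, not necessarily distinct, of total length $n$. For a set $\mathcal S$ of its nonempty substrings, the *N-gram matrix* $X$ has entry $X_{is}$ equal to the number of occurrences of $s\in\mathcal S$ in $D_i$. We write $X_s$ for a column and $\mathrm{nz}(\cdot)$ for the number of nonzeros. Logarithms are binary. Running times count real arithmetic operations, including square roots.

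We use the following form of Theorem 1 of (Paskov et al., 2015). Group the members of $\mathcal S$ by the suffix tree edge on which they end. The groups form the non-root nodes $\mathcal V$ of a rooted tree with $|\mathcal V|\le2n$ and at most $n$ leaves. Let $p(v)$ be the parent of $v$ and $\ell_v$ the size of its group. The $\ell_v$ sum to at most $n$ along any branch.

Let $\Phi_{iv}$ count the positions of $D_i$ at which the longest member of $\mathcal S$ starting there belongs to $v$. Let $P_{vu}$ be 1 if $u$ is $v$ or an ancestor of $v$, and 0 otherwise. Then $X$ is $\Phi P$ with column $v$ repeated $\ell_v$ times. Hence

$$XX^T=\Phi G\Phi^T,\qquad G=P\,\mathrm{diag}(\ell)\,P^T. \tag{3}$$

Note that $\mathrm{nz}(\Phi)$ is at most the number of positions at which a member of $\mathcal S$ starts.

Functions on a tree will always vanish at the root. Since $P^{-1}$ takes differences along edges,

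$$\mathcal E(f):=f^TG^{-1}f=\sum_v\frac{(f(v)-f(p(v)))^2}{\ell_v}.$$

These definitions apply to any rooted tree with positive weights $\ell_v$.

## 2 Sparse Representations from the Suffix Tree

By (3), it suffices to find a matrix $F$ with sparse rows and $FF^T\approx G$, and then to set $Z=\Phi F$.

**Lemma 1.** *Suppose that $\mathcal E(Fc)\le B\|c\|^2$ for all $c$, and that every $f$ equals $Fc$ for some $c$ with $\|c\|^2\le B'\mathcal E(f)$. Then $G/B'\preceq FF^T\preceq BG$.*

*Proof.* The matrix $G^{-1/2}F$ is surjective, its norm is at most $\sqrt B$, and its pseudoinverse has norm at most $\sqrt{B'}$. □

### 2.1 An Exact Rotation

**Theorem 2.** *Every N-gram matrix has a 1-representation with at most $|D_i|\log(4n)$ nonzeros in row $i$. It can be computed from $\Phi$ and the tree in $O(n\log n)$ operations.*

*Proof.* Delete the root. In each component $C$ choose a centroid $v$, whose deletion leaves components of size at most $|C|/2$. Let $f_v$ minimize $\mathcal E$ among functions that equal 1 at $v$ and vanish outside $C$. Delete $v$ and recurse.

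By minimality, $f_v$ is $\mathcal E$-orthogonal to all functions supported in $C\setminus\{v\}$. Two components that are not nested are disjoint and are not joined by an edge, so their functions are also orthogonal. Thus the columns $f_v/\sqrt{\mathcal E(f_v)}$ form a square matrix $F$ with $F^TG^{-1}F=I$, that is, $FF^T=G$.

Each node lies in at most $1+\log|\mathcal V|\le\log(4n)$ components, which bounds the number of nonzeros in its row of $F$. Row $i$ of $\Phi F$ combines at most $|D_i|$ such rows.

Eliminating leaves toward $v$ and substituting back computes $f_v$ in time linear in the number of edges touching $C$. Each level of the recursion therefore costs $O(n)$. □

### 2.2 Trading Conditioning for Sparsity

To use fewer levels, we treat every branch as a function of time and expand it in hat functions whose widths are powers of an integer $b\ge2$. The expansions must agree wherever branches overlap. We therefore need each coefficient to be determined by the time its hat begins.

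Fix $J\ge1$ and $T=b^J$. For functions on $\mathbb Z$ write

$$[f,g]=\sum_t(f(t)-f(t-1))(g(t)-g(t-1)).$$

For $0\le j<J$ and $k\in\mathbb Z$ define

$$\psi_{jk}(t)=b^{j/2}\max(0,\,1-|tb^{-j}-k|).$$

The first integer at which $\psi_{jk}$ is nonzero is $t_{jk}=(k-1)b^j+1$.

**Lemma 2.**

1. *Every finite sum $f=\sum\alpha_{jk}\psi_{jk}$ satisfies $[f,f]\le24\sum\alpha_{jk}^2$.*
2. *Let $f$ vanish for $t\le0$ and be constant for $t\ge T$. There are coefficients $\alpha_{jk}(f)$, for $1\le k\le T/b^j$, such that $f=\sum\alpha_{jk}(f)\psi_{jk}$ on $[0,T]$ and*
$$\sum\alpha_{jk}(f)^2\le24(54b^2)^2[f,f].$$
*Moreover, $\alpha_{jk}(f)$ depends only on the values of $f$ at times at most $t_{jk}$.*

*Proof.* Put $\delta_{jk}=f((k+1)b^j)-2f(kb^j)+f((k-1)b^j)$. Direct summation gives $[f,\psi_{jk}]=-b^{-j/2}\delta_{jk}$.

Apply this to a hat of level $j'\ge j$. The inner product vanishes unless $kb^j$ is one of that hat's three corners, where its magnitude is $1$, $2$ or $1$ times $b^{-(j'-j)/2}$. Every absolute row sum of the Gram matrix of the hats is thus at most $4\sum_{d\in\mathbb Z}b^{-|d|/2}<24$. This proves part 1 and, by transposition,

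$$\sum_{j,k}b^{-j}\delta_{jk}^2\le24[f,f]. \tag{4}$$

Let $H_0f=f$. For $j\ge1$, let $H_jf$ be linear between consecutive multiples of $b^j$, with the extrapolated values

$$H_jf(kb^j)=2f((k-1)b^j)-f((k-2)b^j).$$

All these functions vanish at 0, and $H_Jf$ vanishes on $[0,T]$. Telescoping gives the required expansion with

$$\alpha_{jk}=b^{-j/2}a_{jk},\qquad a_{jk}=(H_jf-H_{j+1}f)(kb^j).$$

The term $H_{j+1}f(kb^j)$ uses only times at most $(\lceil k/b\rceil-1)b^{j+1}\le(k-1)b^j$. The term $H_jf(kb^j)$ uses times at most $(k-1)b^j$ if $j\ge1$, and time $k=t_{0k}$ if $j=0$. This proves the assertion about dependence.

The number $a_{jk}$ is a linear combination of the values $f(ib^j)$ with $k-3b\le i\le k$. Its coefficients have absolute sum at most 6, and it vanishes for affine $f$. Subtract the affine function that agrees with $f$ at the first two of these points. Each value then has magnitude at most $3b\sum_{k-3b<i<k}|\delta_{ji}|$, so

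$$a_{jk}^2\le(18b)^2\cdot3b\sum_{k-3b<i<k}\delta_{ji}^2 .$$

Each $i$ occurs for fewer than $3b$ values of $k$. Hence $\sum_ka_{jk}^2\le(54b^2)^2\sum_i\delta_{ji}^2$, and (4) finishes the proof. □

**Theorem 3.** *For every $\kappa\ge1$, every N-gram matrix has a $\kappa$-representation $Z$ with*

$$\mathrm{nz}(Z)=O\left(\mathrm{nz}(\Phi)\Big(1+\frac{\log n}{\log(2\kappa)}\Big)\right).$$

*Proof.* Let $m(x)$ be the number of root-to-leaf branches through a point $x$. Subdivide the edge into each node $v$ into $\ell_vm(v)$ steps of weight $1/m(v)$. The *time* of a point is its number of steps from the root, which is at most $n^2$. Take $J=\lceil\log_bn^2\rceil$ and extend every branch to time $T=b^J$ by steps of weight 1.

Subdivision preserves the total weight of each edge, so $G$ is a principal submatrix of the new tree's matrix $G'$. Write $f_\beta$ for the restriction of $f$ to a branch $\beta$, viewed as a function of time and held constant before 0 and after $T$. The new energy is

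$$\mathcal E'(f)=\sum_xm(x)(f(x)-f(p(x)))^2=\sum_\beta[f_\beta,f_\beta]. \tag{5}$$

For every pair $(j,k)$ in part 2 of Lemma 2 and every point $x$ at time $t_{jk}$, give $F$ one column. Its value at $y$ is $\psi_{jk}(\mathrm{time}(y))/\sqrt{m(x)}$ if $y$ is $x$ or a descendant of $x$, and 0 otherwise.

On a branch, $Fc$ is a sum of hats with coefficients $c_{jkx}/\sqrt{m(x)}$, where $x$ lies on that branch. Since $x$ lies on $m(x)$ branches, (5) and part 1 of Lemma 2 give $\mathcal E'(Fc)\le24\|c\|^2$.

Conversely, given $f$, set $c_{jkx}=\sqrt{m(x)}\,\alpha_{jk}(f_\beta)$ for any branch $\beta$ through $x$. All such branches agree up to time $t_{jk}$, so this is well defined. Then $Fc=f$ and

$$\|c\|^2=\sum_\beta\sum_{j,k}\alpha_{jk}(f_\beta)^2\le24(54b^2)^2\mathcal E'(f).$$

Apply Lemma 1 and keep only the rows of $F$ indexed by $\mathcal V$. A scalar multiple of $\Phi F$ is then a $1296b^2$-representation of $X$. At most two hats per level are nonzero at any time, so each row of $F$ has at most $2J$ nonzeros.

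For $\kappa\ge5184$ take $b=\lfloor\sqrt{\kappa/1296}\rfloor$. For smaller $\kappa$ use Theorem 2. □

## 3 Small Alphabets

The suffix tree expresses a count through extensions of an N-gram to the right. Extensions to the left give further dependencies, which are well conditioned when the alphabet is small. We use them to discard most starting positions before applying Theorem 3.

We need two known facts. By the periodicity lemma (Fine and Wilf, 1965), a string of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$. The second fact is from (Kempa and Kociumaka, 2019, Definition 3.1 and Proposition 8.10).

**Lemma 3.** *For a string $W$ of length $n$ and an integer $1\le\tau\le n/2$, there is a set $S\subseteq[1,n-2\tau+1]$ of size $O(n/\tau)$ with two properties. Whether $i\in S$ depends only on $W[i..i+2\tau-1]$. For $i\le n-3\tau+2$, the set $S$ misses $[i,i+\tau)$ exactly when $W[i..i+3\tau-2]$ has a period at most $\tau/3$.*

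### 3.1 Selecting Columns

Let $X$ contain all N-grams of length at most $K$, where $K=\infty$ is allowed. Apply Lemma 3 to the concatenated documents, and call the strings of length $2\tau$ that start in $S$ *markers*. A period is *short* if it is at most $\tau/3$. A *Lyndon word* is a string that is lexicographically strictly smaller than all its nontrivial rotations.

An N-gram of length at most $K$ is *selected* if at least one of the following holds:

- **(a)** It begins with a marker.
- **(b)** Its longest prefix with a short period is proper and has length in $\{2\tau,3\tau,\dots\}$.
- **(c)** It has length at least $2\tau$ and is a prefix of $uuu\cdots$ for a Lyndon word $u$ with $|u|\le\tau/3$.
- **(d)** It has length $K$.

**Lemma 4.** *Every occurrence $D[i..j]$ of length at most $K$ can be extended to the left by at most $3\tau$ letters, without exceeding length $K$, so that it is selected or begins the document.*

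*Proof.* Put $i'=i-3\tau$. If $i'\le1$ or $j-i'+1\ge K$, extend until the start of the document or length $K$ is reached.

Otherwise consider the window $D[i'..i'+3\tau-2]$. If a marker starts in $[i',i'+\tau)$, extending to it gives (a). If not, the least period $\pi$ of the window is short. When $\pi$ is a period of all of $D[i'..j]$, the Lyndon rotation of its first $\pi$ letters starts in $[i',i'+\pi)$, which gives (c).

In the remaining case let $e\le j$ be the first position after the window with $D[e]\ne D[e-\pi]$. Choose $a\in[i',i'+\tau)$ such that $\tau$ divides $e-a$. Then $e-a\ge2\tau$. If $D[a..e]$ had a short period $\pi'$, the periodicity lemma applied to $D[a..e-1]$ would give $D[e]=D[e-\pi']=D[e-\pi]$, a contradiction. Hence $D[a..j]$ satisfies (b). □

For each N-gram $s$ with $|s|<K$, let the column $B_s$ indicate the documents that begin with $s$. Let $Y$ consist of these columns and the selected columns of $X$.

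**Lemma 5.** *A scalar multiple of $Y$ is a $\sigma^{5\tau}$-representation of $X$.*

*Proof.* Classify the occurrences of $s$ by their shortest selected left extension, or by their extension to the start of the document if none is selected. By Lemma 4,

$$X_s=\sum_{u\in U_s}X_{us}+\sum_{u\in U'_s}B_{us}.$$

Here $|u|\le3\tau$, and $u$ may be empty. The set $U_s$ contains those $u$ for which $us$ is selected and no shorter suffix $u's$ is. The set $U'_s$ contains those for which no suffix $u's$, including $us$, is selected.

Thus $X=YM$ for a 0/1 matrix $M$ with column sums at most $2\sigma^{3\tau}$ and row sums at most $3\tau+1$. Conversely, $B_s=X_s-\sum_aX_{as}$, where $a$ ranges over letters. So $Y=XM'$, where $M'$ has absolute column sums at most $\sigma+1$ and absolute row sums at most 3. Therefore

$$\|M\|^2\|M'\|^2\le6(3\tau+1)(\sigma+1)\sigma^{3\tau}\le\sigma^{10\tau},$$

and $XX^T\preceq\|M\|^2YY^T\preceq\sigma^{10\tau}XX^T$. □

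### 3.2 Counting Nonzeros

**Theorem 4.** *For every $K$, the matrix of all N-grams of length at most $K$ has a $\kappa$-representation whose number of nonzeros satisfies the upper bound of Theorem 1.*

*Proof.* Theorem 3 suffices if $\kappa<\sigma^{10}$ or $\kappa>n$. Otherwise take $\tau=\lfloor\log\kappa/(10\log\sigma)\rfloor$, so that $\sigma^{5\tau}\le\sqrt\kappa$. Split $Y=[Y_1,Y_2]$, where $Y_1$ holds the selected columns satisfying (a) or (b).

A *run* is a maximal fragment of a document that has length at least $2\tau$ and a short period. By the periodicity lemma, distinct runs overlap in fewer than $2\tau/3$ positions. Their total length is therefore at most $3n/2$.

Every occurrence of type (c) lies in a run. Again by the periodicity lemma, the run determines $u$, so it contains at most one string of type (c) of each length. These columns have $O(n)$ nonzeros in total. The columns of type (d) have at most $n$ nonzeros, as do the columns $B_s$. Hence $\mathrm{nz}(Y_2)=O(n)$.

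Occurrences of type (a) start in $S$. In an occurrence of type (b), the periodic prefix is a suffix of a run and its length is a positive multiple of $\tau$. Together, these types have $O(n/\tau)$ starting positions. So $Y_1$ is an N-gram matrix whose $\Phi$ has $O(n/\tau)$ nonzeros.

Replace $Y_1$ by the $\sqrt\kappa$-representation from Theorem 3. After scaling, Lemma 5 gives a $\kappa$-representation of $X$ with

$$O\left(n+\frac n\tau\cdot\frac{\log n}{\log\kappa}\right)=O\left(n+n\,\frac{\log n\log\sigma}{\log^2\kappa}\right)$$

nonzeros. □

## 4 The Lower Bound

We construct a corpus whose N-grams partition the documents in $r^2$ different ways. We then show that a nonzero of $Z$ can, on average, serve only a constant number of these partitions.

### 4.1 A Hard Corpus

Let $q=\min(\sigma-1,\lfloor2\kappa\rfloor)$ if $\sigma\ge3$, and $q=2$ if $\sigma=2$. Let $g$ be the least positive integer with

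$$\Gamma:=q^g\ge2^{19}\kappa^2g^2. \tag{6}$$

Since $g^2\le q^{g/2}$ for $g\ge16$ and $q\le2\kappa$, we have $g\log q=O(\log(2\kappa))$. Put $\Delta=\Gamma^4$.

For an integer $r\ge1$ let $h=4gr$. The corpus consists of the $N=q^{2h}$ documents $x\#y$ with $x,y\in\{0,\dots,q-1\}^h$. When $\sigma=2$, encode $0,1,\#$ as $10,11,100$, so that the unique occurrence of $00$ locates $\#$. In either case all documents have the same length $L\le28gr$. Let $X$ be the matrix of all N-grams.

**Lemma 6.** $\|X\|_F^2\le8NL^2$.

*Proof.* The squared norm of a row is the sum, over ordered pairs of positions in the document, of the length of the longest common prefix of their suffixes. Equal positions contribute at most $L^2$.

Fix two distinct positions and reveal a uniformly random document from left to right. The window of length $k$ at the later position contains at least $(k-4)/2$ random letters. Each matches its earlier counterpart with conditional probability at most $1/2$. The expected common prefix length is thus at most $\sum_{k\ge1}\min(1,2^{-(k-4)/2})<7$. □

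For $1\le i,j\le r$, a *cell of shape $(i,j)$* is the set of documents with prescribed values for the last $4gi$ letters of $x$ and the first $4gj$ letters of $y$. Its *level* is $k=i+j$ and its size is $\mu_k=N\Delta^{-k}$. We use three properties:

- The cells of each shape partition the documents.
- Two cells of level $k$ with shapes $(i,j)$ and $(i+d,j-d)$ share at most $\mu_k\Delta^{-|d|}$ documents.
- The indicator $\mathbf 1_R$ of each cell $R$ is a column of $X$, given by the N-gram that consists of $\#$ and the prescribed letters.

### 4.2 What One Column Can Do

Let $Z$ be a $\kappa$-representation of $X$. Consider a nonzero column $z$ with support $S$ of size $s$. Call $z$ *wide at level $k$* if $s\ge\Gamma\mu_k$. If $z$ is not wide at level $k$, it *claims* each cell $R$ of that level with $|S\cap R|\ge\mu_k/\Gamma$.

Let $A_R$ be what remains of $R$ after removing the supports of all columns that claim $R$. The next two lemmas show that little is removed, and that columns which are not wide correlate weakly with what remains.

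**Lemma 7.** $\sum_R|R\setminus A_R|\le2\,\mathrm{nz}(Z)$.

*Proof.* A claim at level $k$ requires $\mu_k/\Gamma\le s<\Gamma\mu_k$, so a column makes claims at only one level. Take any family of at most $2\Gamma^2$ cells that it claims. Each shares at most $2\Gamma^2\mu_k/\Delta\le\mu_k/(2\Gamma)$ documents with the others. Thus at least half of each $S\cap R$ belongs to no other cell of the family.

A family of exactly $2\Gamma^2$ cells would force $s\ge\Gamma\mu_k$, so the column claims fewer cells than that. The estimate therefore applies to all its claimed cells together, and gives $\sum_{R\text{ claimed}}|S\cap R|\le2s$. Sum over columns. □

Let $V_k$ be the matrix with one column $\mathbf 1_{A_R}/\sqrt{\mu_k}$ for each cell $R$ of level $k$.

**Lemma 8.** *Every column $z$ of $Z$ satisfies*

$$\sum_{k:\ z\text{ is not wide at }k}\|V_k^Tz\|^2\le\frac6\Gamma\|z\|^2.$$

*Proof.* Fix such a level and put $\rho_k=s/\mu_k<\Gamma$. The ratio $\|V_k^Tz\|^2/\|z\|^2$ is at most the norm of the Gram matrix of the vectors $\mathbf 1_{S\cap A_R}/\sqrt{\mu_k}$. Divide this matrix into blocks by shape.

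A diagonal block is itself diagonal. Its entries are at most $\min(1/\Gamma,\rho_k)$, because $S\cap A_R$ is empty when $z$ claims $R$. A block between shapes at distance $d\ge1$ has nonnegative entries that are at most $\Delta^{-d}$ and sum to at most $\rho_k$. Its Frobenius norm is at most $\sqrt{\rho_k}\,\Delta^{-d/2}$.

Summing block norms along a row bounds the norm of the Gram matrix by

$$\min(1/\Gamma,\rho_k)+4\sqrt{\rho_k/\Delta}.$$

The values $\rho_k<\Gamma$ form a geometric progression with ratio $\Delta=\Gamma^4$. The first terms therefore sum to at most $2/\Gamma$, and the second terms to at most $8\Gamma^{-3/2}\le4/\Gamma$. □

### 4.3 Combining the Levels

It remains to deal with wide columns. They are expensive, so there are few of them and we can project them away.

**Theorem 5.** *Every $\kappa$-representation of $X$ has at least $Nr^2/6$ nonzeros.*

*Proof.* Fix a level $k$ with $c_k$ cells and $w_k$ wide columns. Let $U_k$ have columns $\mathbf 1_R/\sqrt{\mu_k}$ for the cells of this level. Since cell indicators are columns of $X$,

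$$\mu_kU_kU_k^T\preceq XX^T\preceq ZZ^T. \tag{7}$$

The square matrix $C=U_k^TV_k$ has entries $C_{R'R}=|R'\cap A_R|/\mu_k$. In column $R$, the off-diagonal entries from the shape of $R$ vanish. The entries from a shape at distance $d\ge1$ are at most $\Delta^{-d}$ and sum to at most 1. Hence

$$\|C-I\|_F^2\le\sum_{R\text{ of level }k}\frac{|R\setminus A_R|}{\mu_k}+\frac{4c_k}\Delta. \tag{8}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{c_k}$ onto the subspace orthogonal to $V_k^Tz$ for all wide columns $z$. Its rank is at least $c_k-w_k$, so

$$c_k-w_k\le\|\Pi\|_F^2\le2\|C\Pi\|_F^2+2\|C-I\|_F^2. \tag{9}$$

By (7) and the choice of $\Pi$,

$$\mu_k\|C\Pi\|_F^2\le\|Z^TV_k\Pi\|_F^2\le\sum_{z\text{ not wide at }k}\|V_k^Tz\|^2.$$

Multiply (9) by $\mu_k$ and sum over levels. There are $r^2$ shapes, so $\sum_kc_k\mu_k=Nr^2$. For a column with $s$ nonzeros, the sum of $\mu_k$ over its wide levels is at most $2s/\Gamma\le s/2$. Together with (8) and Lemmas 7 and 8, this gives

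$$Nr^2\le\tfrac12\mathrm{nz}(Z)+\frac{12}\Gamma\|Z\|_F^2+4\,\mathrm{nz}(Z)+\frac8\Delta Nr^2.$$

By (1) and Lemma 6, $\|Z\|_F^2\le8\cdot28^2\kappa^2g^2Nr^2$. By (6), the second and fourth terms sum to less than $Nr^2/4$. Thus $\frac92\mathrm{nz}(Z)\ge\frac34Nr^2$. □

*Proof of Theorem 1.* Theorem 4 gives the upper bound. A corpus of $n$ one-letter documents gives $\mathrm{sp}\ge n$, since no row of $Z$ can vanish.

The hard corpus has length $n_r=NL\le q^{13gr}$. If $n<n_1$, then $\log n=O(\log(2\kappa))$ and the bound $\mathrm{sp}\ge n$ suffices.

Otherwise take the largest $r$ with $n_r\le n$, so that $r\ge\log n/(26g\log q)$. Form a corpus of $\lfloor n/n_r\rfloor$ copies of the hard corpus. A $\kappa$-representation restricts to a $\kappa$-representation on the rows of each copy. By Theorem 5,

$$\mathrm{sp}(n,\sigma,\kappa)\ge\frac n{2NL}\cdot\frac{Nr^2}6\ge\frac{nr}{336g}=\Omega\left(\frac{n\log n\log q}{(g\log q)^2}\right).$$

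Finally, $g\log q=O(\log(2\kappa))$ and $\log q=\Theta(\log\min(\sigma,2\kappa))$. □

## 5 Consequences for Learning

### 5.1 Using Sparse Solvers

Theorem 2 turns any problem of the form (2) into an ordinary sparse problem with $O(n\log n)$ nonzeros. Reading document $i$ then costs $O(|D_i|\log n)$, and the solver needs no knowledge of suffix trees.

The N-gram weights are easily recovered. Given a solution $c$, compute $f=Fc$ and set $w_s=(f(v)-f(p(v)))/\ell_v$ for each $s$ in group $v$. Then $Xw=\Phi f=Zc$ and $\|w\|^2=\mathcal E(f)=\|c\|^2$.

The kernel matrix also becomes a sparse product. Suppose that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. As in (Yuster and Zwick, 2005), handle the columns of $Z$ with at most $N^{(\omega-1)/2}$ nonzeros directly and the others in dense blocks. This computes $XX^T$ in $O(N^\omega+nN^{(\omega-1)/2}\log n)$ operations. For $N\le\sqrt n$, the exponent $\omega=2.38$ already gives $O(nN^{0.69}\log n)$, compared with $O(nN)$ for $N$ suffix tree multiplications.

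### 5.2 Reweighted Counts

Presence features and tf-idf replace each count $x$ by $\theta(x)$, where $\theta(0)=0$, and rescale the columns. These matrices also have 1-representations with $O(|D_i|\log n)$ nonzeros in row $i$.

Write $\mathcal X=\Phi P$. Then $\theta(\mathcal X)=\Phi'P$ with

$$\Phi'_{iv}=\theta(\mathcal X_{iv})-\sum_{u:\,p(u)=v}\theta(\mathcal X_{iu}).$$

This entry vanishes unless $\Phi_{iv}\ne0$ or at least two children of $v$ occur in $D_i$. There are fewer than $2|D_i|$ such nodes. Rescaling columns by nonzero factors only changes the weights $\ell_v$, and the proof of Theorem 2 allows any positive weights.

### 5.3 Features Chosen in Advance

The rotation must depend on the corpus. Suppose that a single map from binary strings to $\ell_2$ reproduces all inner products of N-gram count vectors. Its restriction to the hard corpus with $\kappa=1$ is a 1-representation, and there $r=\Theta(L)$. By Theorem 5, for infinitely many $L$ it assigns $\Omega(L^2)$ nonzeros to some string of length $L$. Among exact feature maps fixed in advance, listing the N-grams is therefore optimal in the worst case, up to a constant factor.

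## 6 Conclusion

N-gram matrices are within a logarithmic factor of linear sparsity once their coordinates are adapted to the corpus. Removing that factor requires distortion, and Theorem 1 determines how much. For unrestricted alphabets, the polynomial distortion in the change of variables behind suffix tree multiplication is unavoidable for any representation of linear size.

The rotation has small constants and is simple to implement. The constants in the trade-off and the lower bound are large, and we have not optimized them or run experiments. All results concern Euclidean regularization, so they do not transfer to the lasso. It would be useful to know how closely one can approximate the sparsest representation of a given corpus.
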